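\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bS}{\mathbf{S}}

\title{The number of effective catastrophes in Markov chains with multi-type catastrophes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-explosive Markov chain on a countable state space is subjected to catastrophes of any number of types. Each type sends the chain to a fixed state at a rate that does not depend on the current state, and the total rate is finite. We study the number $K_t$ of effective, that is, state-changing, catastrophes up to time $t$. If their long-run rate is $r>0$, then
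\[
2r(\sqrt z-1)\le \lim_{t\to\infty}t^{-1}\log E[z^{K_t}]\le \tfrac r2(z^2-1),\qquad z>0,
\]
whatever the chain and the number of types. The large deviation rate function of $K_t/t$ lies between one half of and twice the Poisson rate function, and the limiting variance-to-mean ratio lies in $[1/2,2)$. These bounds are optimal already for birth-death processes with two-type catastrophes, for which the ratio takes exactly the values in $(1/2,2)$. With one type the ratio is less than $1$.

\medskip\noindent
AMS Subject Classification: Primary 60J27; Secondary 60F10, 60G55.
\end{abstract}

\section{Introduction}

Continuous-time Markov chains with catastrophes describe populations and queues that suffer sudden losses. In physics they are known as jump processes with stochastic resetting. For the general theory of continuous-time chains we refer to Anderson~\cite{And}.

Pakes~\cite{Pakes} and Economou and Fakinos~\cite{EF} studied the transition probabilities of such chains. A catastrophe may find the chain already in its target state, and then nothing happens. This led Di Crescenzo et al.~\cite{DGNR} to consider \emph{effective} catastrophes, and they found the law of the first one for a birth-death process with total catastrophes. Li~\cite{Li} solved the same problem when there are two types of catastrophes, which leave no individual and one individual respectively. Kataria and Pote~\cite{KP} treated time-changed processes with one type. These three papers concern the first effective catastrophe.

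Here we consider the whole stream of effective catastrophes. In Li's model two effects compete. A catastrophe makes the next one of the same type ineffective for a while, which spreads the stream out. It also makes the next one of the other type effective, which produces clusters. How far from a Poisson process can the stream be? We show that the answer is a factor of two in each direction. More precisely, let $K_t$ count the effective catastrophes up to time $t$, let $r>0$ be their long-run rate, and let $\Lambda(z)=\lim t^{-1}\log E[z^{K_t}]$. Then
\begin{equation}\label{main}
2r(\sqrt z-1)\le\Lambda(z)\le \frac r2(z^2-1),\qquad z>0.
\end{equation}
The left side corresponds to keeping every second point of a Poisson process of rate $2r$. The right side corresponds to doubling every point of a Poisson process of rate $r/2$. Both are approached within Li's model (Theorem~\ref{thsharp}). Yet \eqref{main} holds for every non-explosive chain and any number of types, in the setting of Definition~\ref{def} below (Theorems~\ref{thup} and~\ref{thlow}). The corresponding bounds for large deviations and for the limiting variance-to-mean ratio $F$ are Theorems~\ref{thld} and~\ref{thvar}.

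The closest earlier inequalities that we know are the uncertainty relations for jump counts of finite irreducible chains. The bound of Pietzonka, Barato and Seifert~\cite{PBS} and Garrahan~\cite{Gar} gives $\Lambda(z)\ge\kappa(z^{r/\kappa}-1)$ and $F\ge r/\kappa$, where $\kappa$ is the mean rate of all jumps. Macieszczak~\cite{Mac} replaced $\kappa$ in the variance bound by the harmonic mean of the exit rates. Pal, Reuveni and Rahav~\cite{PRR} considered the number of resets to a single state and obtained $F\ge r/(r+\sigma/2)$, where $\sigma$ is the entropy production rate of the other transitions. For one type and $n$ states, the theorem of Aldous and Shepp~\cite{AS} on phase-type laws gives $F\ge1/n$. In the other direction, Bakewell-Smith et al.~\cite{BGGG} proved a concentration inequality and the bound $F\le1+2q_{\max}/g$, where $q_{\max}$ is the largest exit rate and $g$ is the spectral gap of the symmetrized generator. Large deviations of additive functionals under resetting were studied by Meylahn, Sabhapandit and Touchette~\cite{MST} and Zamparo~\cite{Zam}.

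Each of the bounds just quoted involves a characteristic of the underlying chain and degenerates as that characteristic grows. The bounds \eqref{main} involve $r$ only. In particular, the lower one shows that $\kappa$ may always be replaced by $2r$, however many natural jumps occur between two catastrophes.

We now describe the model.

\begin{definition}\label{def}
Let $\hat Q=(\hat q_{ij})$ be a regular (stable, conservative and non-explosive) $q$-matrix on a countable set $\bS$. Let $\gamma_k\ge0$, $k\in\bS$, satisfy $\gamma:=\sum_k\gamma_k\in(0,\infty)$, and put $\nu_k=\gamma_k/\gamma$. Catastrophes occur according to a Poisson process of rate $\gamma$, and their types are independent with law $\nu$. The process $\{N_t:t\ge0\}$ is placed in state $k$ by a catastrophe of type $k$, and evolves as a $\hat Q$-chain between catastrophes. Its off-diagonal rates are thus $\hat q_{ik}+\gamma_k$. We call it a \emph{Markov chain with multi-type catastrophes}. A catastrophe of type $k$ at time $t$ is \emph{effective} if $N_{t-}\ne k$, and $K_t$ is the number of effective catastrophes in $(0,t]$.
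\end{definition}

\begin{remark}\label{remLi}
The birth-death process with two-type catastrophes of \cite{Li} is the case where $\bS=\{0,1,2,\dots\}$, $\hat Q$ has birth rates $\lambda_i>0$ $(i\ge0)$ and death rates $\mu_i>0$ $(i\ge1)$, $\gamma_0=\alpha$, $\gamma_1=\beta$, and $\gamma_k=0$ for $k\ge2$. We always assume that $\hat Q$ is regular.
\end{remark}

\section{Generating function of the number of effective catastrophes}

Write $\ip ab=\sum_ia_ib_i$. Products of vectors are taken coordinatewise, and $\mathbf 1$ is the vector of ones. Let $P(t)=(p_{jn}(t))$ and $\hat P(t)=(\hat p_{jn}(t))$ be the transition functions with and without catastrophes. Conditioning on the last catastrophe gives the known formula (see \cite{EF,Li,Pakes})
\begin{equation}\label{trans}
p_{jn}(t)=e^{-\gamma t}\hat p_{jn}(t)+\sum_k\gamma_k\int_0^te^{-\gamma s}\hat p_{kn}(s)\,ds .
\end{equation}
Hence the stationary distribution is $\pi=\nu G$, where $G$ is the stochastic matrix
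\[
G=\gamma\int_0^\infty e^{-\gamma t}\hat P(t)\,dt .
\]
Effective catastrophes of type $k$ have intensity $\gamma_kI_{\{N_{t-}\ne k\}}$. Therefore
\begin{equation}\label{rate}
E_\pi[K_t]=rt,\qquad r:=\sum_k\gamma_k(1-\pi_k).
\end{equation}
We have $r=0$ only if there is a single type and its target is absorbing for $\hat Q$. In that case $K_t\le1$. \emph{From now on we assume $r>0$.}

\begin{lemma}\label{lecouple}
{\rm(i)} Two copies of the process with arbitrary initial distributions can be coupled so that their counts satisfy $|K_t-K_t'|\le1$ for all $t$.

{\rm(ii)} For every $z>0$ there is a number $\Lambda(z)$ such that, for every initial distribution and every $t\ge0$,
\begin{equation}\label{const}
\bigl|\log E[z^{K_t}]-t\Lambda(z)\bigr|\le|\log z| .
\end{equation}
\end{lemma}

\begin{proof}
(i) Use the same catastrophe times and types for both copies. They meet at the first catastrophe, and we let them move together afterwards.

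(ii) Let $a(t)$ and $b(t)$ be the infimum and supremum over $j$ of $\log E_j[z^{K_t}]$. Both are $O(t)$, since $K_t$ is at most the Poisson number of all catastrophes. By the Markov property, $a$ is superadditive and $b$ is subadditive. By (i), $b-a\le|\log z|$. Fekete's lemma shows that $a(t)/t$ and $b(t)/t$ have a common limit $\Lambda(z)$ and that $a(t)\le t\Lambda(z)\le b(t)$. This gives \eqref{const}.
\end{proof}

The next lemma will be used both to reduce the proofs to finite state spaces and to show that the bounds are sharp.

\begin{lemma}\label{lecont}
Consider models $(\hat Q^{(n)},\gamma^{(n)}_k)$ as in Definition~\ref{def}, on sets $\bS_n$ increasing to $\bS$, and extend all vectors and matrices by zero. Suppose that $\hat q^{(n)}_{ij}\to\hat q_{ij}$ for all $i,j$, including $i=j$, and that $\sum_k|\gamma_k^{(n)}-\gamma_k|\to0$. Then the rows of $G^{(n)}$ and the vector $\pi^{(n)}$ converge in $\ell^1$ to those of the limiting model. The numbers $r$, $E_\pi[z^{K_t}]$ and $\Lambda(z)$ converge as well.
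\end{lemma}

\begin{proof}
Describe a trajectory on $[0,t]$ starting at $j$ by the times and destinations of its natural jumps and of its catastrophes. The density of a trajectory with finitely many events is a finite product of rates and exponential holding factors, so it converges as $n\to\infty$. By regularity all these densities have total mass one. By Scheff\'e's lemma the laws of the trajectories converge in total variation. The same is true without catastrophes, and this gives the assertions on $G$, $\pi$ and $r$.

Since $K_t$ is dominated by Poisson variables with bounded means, $E^{(n)}_j[z^{K_t}]$ converges to $E_j[z^{K_t}]$ and is bounded uniformly in $j$ and $n$. Hence the stationary expectations converge. Finally, \eqref{const} gives $\limsup_n|\Lambda^{(n)}(z)-\Lambda(z)|\le2|\log z|/t$ for every $t>0$.
\end{proof}

Call a model \emph{simple} if $2\le|\bS|<\infty$, all $\gamma_k$ are positive and all off-diagonal entries of $\hat Q$ are positive. Every model is a limit of simple ones in the sense of Lemma~\ref{lecont}. Indeed, take finite sets $\bS_n$ increasing to $\bS$, add $1/(n|\bS_n|)$ to each $\gamma_k$ and each off-diagonal rate within $\bS_n$, and choose the diagonal so that the row sums vanish. Also, multiplying all rates by a constant multiplies $r$ and $\Lambda$ by that constant and does not change $G$ or $\pi$. We may therefore take $\gamma=1$ in proofs.

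For a simple model with $\gamma=1$, the backward equation gives $E_i[z^{K_t}]=(e^{tL_z}\mathbf 1)_i$, where
\begin{align}
(L_zf)_i&=(\hat Qf)_i+\sum_{k\ne i}\nu_k(zf_k-f_i)\label{L1}\\
&=(\hat Qf)_i-\bigl(1+(z-1)\nu_i\bigr)f_i+z\ip\nu f.\label{L2}
\end{align}
Thus $\Lambda(z)$ is the Perron--Frobenius eigenvalue of $L_z$.

\section{The upper bound}

For the stationary process, the upper bound in \eqref{main} holds at every finite time with no prefactor.

\begin{theorem}\label{thup}
For every Markov chain with multi-type catastrophes, every $z>0$ and every $t\ge0$,
\begin{equation}\label{up}
E_\pi[z^{K_t}]\le\exp\Bigl\{\frac{rt}2(z^2-1)\Bigr\}.
\end{equation}
In particular, $\Lambda(z)\le r(z^2-1)/2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lecont} we may assume that the model is simple and $\gamma=1$. Let $c=z-1\ne0$, $f_i(t)=E_i[z^{K_t}]$ and $g(t)=\ip\pi{f(t)}$. Let $m(t)$ be $\min_if_i(t)$ if $z>1$, and $\max_if_i(t)$ if $z<1$. By Lemma~\ref{lecouple}(i), every $f_k$ lies between $m$ and $zm$. In both cases this means that
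\begin{equation}\label{between}
0\le c(f_k-m)\le c^2m .
\end{equation}
Put $\delta=\sum_k\nu_k\,c(f_k-m)$. Since $\pi L_1=0$, it follows from \eqref{L1} and \eqref{between} that
\begin{equation}\label{gprime}
g'=\ip\pi{(L_z-L_1)f}=c\sum_k\nu_k(1-\pi_k)f_k\le rcm+\delta .
\end{equation}

The function $m$ is locally Lipschitz. At a time $t>0$ where it is differentiable, choose $i$ with $f_i(t)=m(t)$. Then $m'=f_i'$ and $c(\hat Qf)_i\ge0$. By \eqref{L1} and \eqref{between},
\begin{equation}\label{mprime}
cm'\ge\sum_{k\ne i}\nu_k\bigl[z\,c(f_k-m)+c^2m\bigr]\ge(z+1)\delta .
\end{equation}

Now let $Y=g-cm/(z+1)$. By \eqref{gprime} and \eqref{mprime}, $Y'\le rcm$ almost everywhere. By \eqref{between} we have $cg\ge cm$, which implies both
\[
cY\ge\frac{2cm}{z+1}\qquad\text{and}\qquad Y\ge\frac{2g}{z+1}.
\]
The first inequality gives $Y'\le\frac r2(z^2-1)Y$. Since $Y(0)=2/(z+1)$, we obtain $Y(t)\le\frac2{z+1}e^{rt(z^2-1)/2}$. The second inequality now gives \eqref{up}.
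\end{proof}

Let
\[
H(x)=x\log(x/r)-x+r,\qquad x>0,
\]
be the rate function of a Poisson process of rate $r$. For every $a>0$,
\begin{equation}\label{leg}
\sup_{\theta\in\mathbb R}\bigl\{\theta x-ar(e^{\theta/a}-1)\bigr\}=aH(x),
\end{equation}
and the supremum is attained at $\theta=a\log(x/r)$.

\begin{corollary}\label{corconc}
For every $t\ge0$ we have $\Var_\pi(K_t)\le2E_\pi[K_t]$, and
\[
P_\pi(K_t\ge xt)\le e^{-tH(x)/2}\quad(x\ge r),\qquad
P_\pi(K_t\le xt)\le e^{-tH(x)/2}\quad(0<x\le r).
\]
For any other initial distribution the same tail bounds hold for the events $\{K_t\ge xt+1\}$ and $\{K_t\le xt-1\}$.
\end{corollary}

\begin{proof}
Put $z=e^\theta$ in \eqref{up} and take logarithms. The two sides have the same value and first derivative at $\theta=0$, and comparing second derivatives gives the variance bound. The tail bounds follow from Markov's inequality and \eqref{leg} with $a=1/2$. The last assertion follows from Lemma~\ref{lecouple}(i).
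\end{proof}

\section{The lower bound}

The lower bound is obtained by pairing eigenvectors of $L_z$ at two different values of $z$. The following matrix inequality is the reason that the number of types does not matter. Its proof starts from the classical fact that the minimum of two excessive functions is excessive.

\begin{lemma}\label{lekey}
Let $A$ be a finite square matrix with nonpositive off-diagonal entries. Let $U,V$ be strictly positive vectors with $AU\ge0$ and $AV\ge0$. Let $\rho\ge0$ be a row vector such that $a=\rho A$ is nonnegative and nonzero. Put
\[
w_j=\frac{a_jV_j}{\ip aV},\qquad b_j=\frac{\rho_j(AU)_jV_j}{U_j\ip aV}.
\]
Then
\begin{equation}\label{key}
\sum_jw_jb_j+\sum_{i<j}w_iw_j\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Note that $w$ is a probability vector. Number the states so that $o_i=U_i/V_i$ is nondecreasing. Fix $j$ and let $\varphi=\min(U/o_j,V)$. Then $\varphi_i=U_i/o_j$ for $i\le j$ and $\varphi_i=V_i$ for $i\ge j$. Since the off-diagonal entries of $A$ are nonpositive,
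\[
(A\varphi)_i\ge(AU)_i/o_j\quad(i\le j),\qquad (A\varphi)_i\ge(AV)_i\ge0\quad(i>j).
\]
Insert these bounds into $\ip\rho{A\varphi}=\ip a\varphi$ and divide by $\ip aV$. With $\theta_i=o_i/o_j\in(0,1]$ for $i<j$, we get
\[
b_j+\sum_{i<j}\theta_ib_i\le1-\sum_{i<j}(1-\theta_i)w_i .
\]
Hence $1-b_j\ge\sum_{i<j}\min(b_i,w_i)$. Let $J=\{j:b_j\ge w_j\}$. Since all $b_i$ are nonnegative,
\[
1-b_j\ge\sum_{i<j,\ i\in J}w_i\quad(j\in J),\qquad
1-b_j\ge1-w_j=\sum_{i\ne j}w_i\quad(j\notin J).
\]
Multiply by $w_j$ and sum over $j$. Every unordered pair $\{i,j\}$ occurs at least once on the right, so $1-\sum_jw_jb_j\ge\sum_{i<j}w_iw_j$.
\end{proof}

Consider a simple model with $\gamma=1$. Let $\rho^z$ be the positive left eigenvector of $L_z$ with total mass one, and put $\ell(z)=1-\ip{\rho^z}\nu\in(0,1)$. Since $L_z\mathbf 1=(z-1)(\mathbf 1-\nu)$ and $\rho^1=\pi$,
\begin{equation}\label{ell}
\Lambda(z)=(z-1)\ell(z),\qquad \ell(1)=r .
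\end{equation}
We now construct the vectors to which Lemma~\ref{lekey} will be applied.

\begin{lemma}\label{leU}
For a simple model with $\gamma=1$ and for $0<z\le1$, there is a vector $U$ with $0<U_i<1$ for all $i$ such that
\begin{equation}\label{Ueq}
\hat QU=\bigl(1+\Lambda(z)+(z-1)\nu\bigr)U-z\nu,\qquad\ip\nu U=1-\ell(z).
\end{equation}
Moreover, $V=\mathbf 1-U$ satisfies $V-\hat QV\ge0$.
\end{lemma}

\begin{proof}
Write $c=z-1\le0$ and $\ell=\ell(z)$. If $z=1$, take $U=G\nu$. Then $U-\hat QU=\nu$ and $\ip\nu U=\ip\pi\nu=1-r$. Also $0<U_i<1$, because $0<\nu_k<1$ for all $k$.

Let $z<1$ and put $s=1+\Lambda(z)=1+c\ell>0$. Let $f$ be the positive right eigenvector of $L_z$ with $z\ip\nu f=1$. By \eqref{L2}, $\hat Qf=(s+c\nu)f-\mathbf 1$. Substitution shows that
\[
U=z(\mathbf 1-sf)/c
\]
satisfies \eqref{Ueq}. At a minimum point $i$ of $f$ we have $(s+c\nu_i)f_i\ge1$, and hence $sf_i>1$. So $U$ is strictly positive. At a maximum point $i$ of $U$ we have $(s+c\nu_i)U_i\le z\nu_i<z$. Since $s=z-c\ip\nu U\ge z-c\nu_iU_i$, it follows that
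\[
\bigl(z-c\nu_i(U_i-1)\bigr)U_i<z .
\]
This is impossible if $U_i\ge1$.

In both cases $\ell\le1-\nu_iU_i$ for every $i$. Therefore
\[
(\ell+\nu_i)U_i\le\bigl(1+\nu_i(1-U_i)\bigr)U_i\le(2-U_i)U_i\le1 .
\]
By \eqref{Ueq}, $(V-\hat QV)_i=1-z\nu_i+c(\ell+\nu_i)U_i\ge z(1-\nu_i)\ge0$.
\end{proof}

\begin{theorem}\label{thlow}
For every Markov chain with multi-type catastrophes and every $z>0$,
\[
\Lambda(z)\ge2r(\sqrt z-1).
\]
Consequently, for every initial distribution and every $t\ge0$,
\[
E[z^{K_t}]\ge\min(z,z^{-1})\exp\{2rt(\sqrt z-1)\}.
\]
\end{theorem}

\begin{proof}
The second assertion follows from the first and \eqref{const}. For the first, we may again assume that the model is simple and $\gamma=1$. Fix $0<z_1\le1\le z_2$ with $d=z_2-z_1>0$. For $n=1,2$ write $y_n=\sqrt{z_n}$, $\Lambda_n=\Lambda(z_n)$ and $\ell_n=\ell(z_n)$. By \eqref{ell}, $\Lambda_1\le0\le\Lambda_2$, and the numbers
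\[
x=\frac{\ell_2}{\ell_1},\qquad B=\frac{\Lambda_2-\Lambda_1}{d\,\ell_1}
\]
are positive. We shall prove that
\begin{equation}\label{two}
(1-x)B(y_1+y_2)\le x(y_2-y_1).
\end{equation}

Let $U,V$ be given by Lemma~\ref{leU} for $z_1$. Let $\rho=\rho^{z_2}$ and
\[
A=\operatorname{diag}\bigl(1+\Lambda_2+(z_2-1)\nu\bigr)-\hat Q .
\]
By \eqref{L2}, $\rho A=z_2\nu$. Since $z_2\ge1$, we have $AV\ge V-\hat QV\ge0$. By \eqref{Ueq},
\begin{equation}\label{AU}
AU=z_1\nu+d(B\ell_1+\nu)U\ge0 .
\end{equation}
So Lemma~\ref{lekey} applies, with $a=z_2\nu$, $\ip aV=z_2\ell_1$ and $w=\nu V/\ell_1$.

Define
\[
\sigma_j=\frac{BU_j}{w_j}>0,\qquad e_j=\rho_j(1-\sigma_j),\qquad S=\sum_jw_je_j=\ip\rho{w-BU}.
\]
Equation \eqref{AU} can be rewritten as $AU=z_2\nu-d\,\ell_1(w-BU)$. Pairing it with $\rho$ gives $z_2(1-\ell_1)=z_2(1-\ell_2)-d\,\ell_1S$, that is,
\begin{equation}\label{S}
S=z_2(1-x)/d .
\end{equation}

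We next bound $S$ from above. By \eqref{AU} and the identity $BV_j=B-\sigma_jw_j$,
\[
z_2b_j=\rho_j\Bigl[\frac{z_1w_j}{U_j}+dBV_j+dw_j\Bigr]
=\rho_jB\Bigl[\frac{z_1}{\sigma_j}+d\Bigr]+dw_je_j .
\]
For every $\sigma>0$,
\[
\frac{z_1}\sigma+d-(y_1+y_2)^2(1-\sigma)=\frac{\bigl(y_1-(y_1+y_2)\sigma\bigr)^2}\sigma\ge0 .
\]
Hence $z_2b_j\ge[B(y_1+y_2)^2+dw_j]e_j$. Since $e_j\le\rho_j$ and $0<d\le z_2$, we obtain
\begin{equation}\label{site}
\bigl[B(y_1+y_2)^2+d\bigr]e_j\le z_2\bigl[b_j+(1-w_j)\rho_j\bigr].
\end{equation}
Because $w$ and $\rho$ are probability vectors,
\[
\sum_jw_j(1-w_j)\rho_j=\sum_{i<j}w_iw_j(\rho_i+\rho_j)\le\sum_{i<j}w_iw_j .
\]
Multiply \eqref{site} by $w_j$, sum over $j$ and use \eqref{key}. The result is $[B(y_1+y_2)^2+d]S\le z_2$. By \eqref{S} this says that $(1-x)B(y_1+y_2)^2\le xd$, which is \eqref{two}.

Finally let $z\ne1$ and $y=\sqrt z$. If $z>1$, take $z_1=1$ and $z_2=z$. Then $B=x=\ell(z)/r$, and \eqref{two} gives $\ell(z)\ge2r/(1+y)$. If $z<1$, take $z_1=z$ and $z_2=1$. Then $B=1$ and $x=r/\ell(z)$, and \eqref{two} gives $\ell(z)\le2r/(1+y)$. In both cases $\Lambda(z)=(y^2-1)\ell(z)\ge2r(y-1)$.
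\end{proof}

\section{Large deviations and variance}

We first translate \eqref{main} into a statement on the probability of seeing too many or too few effective catastrophes. Let
\[
I(x)=\sup_{\theta\in\mathbb R}\{\theta x-\Lambda(e^\theta)\},\qquad x>0 .
\]

\begin{theorem}\label{thld}
For every Markov chain with multi-type catastrophes and every initial distribution,
\begin{align*}
\lim_{t\to\infty}t^{-1}\log P(K_t\ge xt)&=-I(x),\qquad x>r,\\
\lim_{t\to\infty}t^{-1}\log P(K_t\le xt)&=-I(x),\qquad 0<x<r,
\end{align*}
and
\begin{equation}\label{HI}
\tfrac12H(x)\le I(x)\le2H(x),\qquad x>0 .
\end{equation}
\end{theorem}

\begin{proof}
The inequalities \eqref{HI} follow from Theorems~\ref{thup} and~\ref{thlow} and \eqref{leg}. In particular, the convex function $I$ is finite, and hence continuous, on $(0,\infty)$. By Theorem~\ref{thlow}, $\Lambda(e^\theta)\ge r\theta$. So the supremum defining $I(x)$ may be restricted to $\theta\ge0$ if $x>r$, and to $\theta\le0$ if $x<r$. Markov's inequality and \eqref{const} now show that both upper limits are at most $-I(x)$.

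Let $x>r$ and fix $T>0$. Let $\xi_1,\xi_2,\dots$ be independent, each with the law of $K_T-1$ under $P_\pi$. By Lemma~\ref{lecouple}(i), every increment $K_{iT}-K_{(i-1)T}$ stochastically dominates $\xi_1$, conditionally on the past. Hence $K_t$ dominates $\xi_1+\dots+\xi_n$, where $n=\lfloor t/T\rfloor$. For large $t$ we have $xt\le n(xT+1)$. Cram\'er's theorem for half-lines \cite[Section~2.2]{DZ} gives
\[
\lim_{n\to\infty}\frac1n\log P\Bigl(\sum_{i\le n}\xi_i\ge n(xT+1)\Bigr)
=-\sup_{\theta\ge0}\bigl\{\theta(xT+1)-\log E[e^{\theta\xi_1}]\bigr\}.
\]
By \eqref{const}, $\log E[e^{\theta\xi_1}]\ge T\Lambda(e^\theta)-2\theta$ for $\theta\ge0$. Therefore
\[
\liminf_{t\to\infty}t^{-1}\log P(K_t\ge xt)\ge-I(x+3/T),
\]
and we let $T\to\infty$. For $x<r$, use $K_T+1$, $n=\lceil t/T\rceil$ and the level $n(xT-1)$ in the same way. This gives the lower bound $-I(x-3/T)$ for large $T$.
\end{proof}

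We next consider the variance. Put
\[
u=G\nu,\qquad w_k=\frac{\gamma_k(1-u_k)}r,\qquad\chi=1-\frac r\gamma .
\]
Here $u_i$ is the probability that the first catastrophe is ineffective when $N_0=i$, and $\chi=\ip\pi\nu=\ip\nu u$ is the long-run proportion of ineffective catastrophes. In particular, $w$ is a probability vector.

\begin{theorem}\label{thvar}
For every Markov chain with multi-type catastrophes and every initial distribution,
\begin{equation}\label{F}
F:=\lim_{t\to\infty}\frac{\Var(K_t)}{E[K_t]}=1+2\ip\pi{u-w},
\end{equation}
and
\begin{equation}\label{Fb}
\frac12\le F\le1+\frac{2\sqrt\chi}{1+\sqrt\chi}<2 .
\end{equation}
The first inequality is strict if some state $j$ has $\gamma_j=0$ and $\pi_ju_j>0$.
\end{theorem}

\begin{proof}
Take $\gamma=1$. By \eqref{trans}, $p_{kn}(t)-\pi_n=e^{-t}[\hat p_{kn}(t)-(\pi\hat P(t))_n]$. The intensity of $K$ in state $n$ is $1-\nu_n$, so
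\[
E_k[K_t]=rt+\ip\pi u-u_k+O(e^{-t})
\]
uniformly in $k$. The strong Markov property at the effective catastrophes gives
\[
E_\pi[K_t(K_t-1)]=2\int_0^t\sum_k\nu_k(1-\pi_k)E_k[K_{t-s}]\,ds .
\]
Hence $\Var_\pi(K_t)=Frt+O(1)$, where
\begin{equation}\label{F2}
\frac r2(F-1)=\sum_k\nu_k(1-\pi_k)\bigl(\ip\pi u-u_k\bigr).
\end{equation}
Since $\ip\nu u=\ip\pi\nu$, we have $\sum_k\nu_k(1-\pi_k)u_k=r\ip\pi w$. This proves \eqref{F} under $P_\pi$. By Lemma~\ref{lecouple}(i), changing the initial distribution changes the mean and the standard deviation of $K_t$ by at most $1$. So \eqref{F} holds in general.

For the lower bound, let $h_{ij}=E_i[e^{-\tau_j}]$, where $\tau_j$ is the hitting time of $j$ by the $\hat Q$-chain, with $h_{jj}=1$. Let $v=\mathbf 1-u=G(\mathbf 1-\nu)$. The strong Markov property gives $G_{ij}=h_{ij}G_{jj}$ and $v_i\ge h_{ij}v_j$. Thus
\[
r=\ip\nu v\ge v_j\pi_j/G_{jj}.
\]
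Also $u_j\ge G_{jj}\nu_j$. Multiplying these two inequalities gives $u_j\ge\pi_jw_j$. Therefore
\[
\ip\pi{w-u}\le\sum_jw_j\pi_j(1-\pi_j)\le\tfrac14 ,
\]
and $F\ge1/2$. If $\nu_j=0$ and $\pi_ju_j>0$, the first inequality in the last display is strict.

For the upper bound, note that by \eqref{F} the number $F$ converges in the situation of Lemma~\ref{lecont}. So we may assume that $\bS$ is finite. Let $u$ attain its maximum $M$ at $i$. From $u-\hat Qu=\nu$ we get $M\le\nu_i$, so $\chi\ge\nu_iu_i\ge M^2$. By \eqref{F2},
\[
\frac{1-\chi}2(F-1)\le\sum_k\nu_k(M-u_k)=M-\chi\le\sqrt\chi-\chi .
\]
This proves \eqref{Fb}, since $\chi<1$.
\end{proof}

\begin{remark}
Neither bound survives if the catastrophe rates may depend on the current state. Suppose that a pure birth process with unit rates runs from $0$ to $n-1$ and stops there, and that total catastrophes act at rate $1$ in state $n-1$ only. The gaps between them are Erlang variables and $F=1/n$. For the other direction, take the states $0,1,2$ with $\lambda_0=1$ and $\lambda_1=\mu_2=\varepsilon$, no other natural jumps, and total catastrophes at rate $1$ in state $1$ only. The gaps have mean $3$ and second moment at least $2/(\varepsilon(1+\varepsilon))$, so $F\to\infty$ as $\varepsilon\to0$.
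\end{remark}

\section{Birth-death processes with two-type catastrophes}

We now return to the processes of Remark~\ref{remLi} and show that they already exhaust the possibilities, up to the endpoints.

\begin{theorem}\label{thsharp}
Fix $r>0$ and consider all regular birth-death processes with two-type catastrophes that have $\alpha,\beta>0$ and effective catastrophe rate $r$.

{\rm(i)} For every $z>0$, $z\ne1$, the number $\Lambda(z)$ takes every value strictly between $2r(\sqrt z-1)$ and $r(z^2-1)/2$.

{\rm(ii)} For every $x>0$, the infimum of $I(x)$ is $H(x)/2$ and its supremum is $2H(x)$.

{\rm(iii)} The set of values of $F$ is exactly $(1/2,2)$.
\end{theorem}

\begin{proof}
A change of time scale adjusts $r$ without changing $\Lambda/r$ or $F$, so it is enough to study these two quantities. Let $\lambda_0=\lambda$, and let all other birth and death rates equal $\varepsilon$. We allow $(\lambda,\varepsilon,\alpha,\beta)\in[0,\infty)^4$ with $\alpha+\beta>0$, which is covered by Definition~\ref{def}. By Lemma~\ref{lecont} and \eqref{F}, both $\Lambda(z)/r$ and $F$ are continuous at every point where $r>0$. The points of the connected set $(0,\infty)^4$ give processes of the required kind. We examine two parts of its boundary.

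At $(\lambda,\varepsilon,\alpha,\beta)=(1,0,1,0)$, the process started at $0$ alternates between $0$ and $1$ at rate one, and every second jump is an effective catastrophe. Thus $K_t=\lfloor\Pi_t/2\rfloor$ for a Poisson process $\Pi$ of rate one. Hence
\[
r=\tfrac12,\qquad\Lambda(z)/r=2(\sqrt z-1),\qquad F=\tfrac12 .
\]

At $\lambda=\varepsilon=0$ with $\alpha,\beta>0$ and $\alpha+\beta=1$, the process started at $0$ is a two-state chain all of whose jumps are effective catastrophes. On $\{0,1\}$ we have $\pi=u=(\alpha,\beta)$, $r=2\alpha\beta$ and $w=(\frac12,\frac12)$. Moreover, $\Lambda(z)$ is the larger eigenvalue of $\left(\begin{smallmatrix}-\beta&\beta z\\ \alpha z&-\alpha\end{smallmatrix}\right)$. Hence, as $\beta\to0$,
\[
\frac{\Lambda(z)}r=\frac{\sqrt{1+4\alpha\beta(z^2-1)}-1}{4\alpha\beta}\to\frac{z^2-1}2,\qquad
F=2(\alpha^2+\beta^2)\to2 .
\]

The intermediate value theorem now proves (i) and shows that $F$ takes every value in $(1/2,2)$. No other value of $F$ occurs, by Theorem~\ref{thvar}. Indeed, $\gamma_2=0$, and $\pi_2u_2>0$ because $\hat Q$ is irreducible.

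For (ii), a diagonal choice gives, for each of the two bounds in \eqref{main}, a sequence of admissible processes along which $\Lambda(e^\theta)$ converges to that bound for all rational $\theta$. The concave functions $\theta x-\Lambda(e^\theta)$ then converge locally uniformly, and their limit tends to $-\infty$ as $|\theta|\to\infty$. So their suprema converge, and (ii) follows from \eqref{leg} and \eqref{HI}.
\end{proof}

Finally, we specialize to one type of catastrophe, which includes the model of Di Crescenzo et al.~\cite{DGNR}. The result shows that a limiting variance-to-mean ratio above the Poisson value $1$ requires a second type.

\begin{corollary}
For a Markov chain with a single type of catastrophe and $r>0$, we have $1/2\le F<1$. For a regular birth-death process as in Remark~\ref{remLi} with exactly one of $\alpha,\beta$ positive, we have $1/2<F<1$.
\end{corollary}

\begin{proof}
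Let $k$ be the target state and take $\gamma=1$. By \eqref{F2}, $F=1+2(\ip\pi u-u_k)$. For $i\ne k$ we have $u_i=h_{ik}u_k<u_k$, and $\pi_k<1$ because $r>0$. Hence $F<1$. The lower bounds follow from Theorem~\ref{thvar}, with $j=2$ in the birth-death case.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} Aldous, D. and Shepp, L. (1987). The least variable phase type distribution is Erlang. \emph{Stochastic Models} \textbf{3}, 467--473.

\bibitem{And} Anderson, W. J. (1991). \emph{Continuous-Time Markov Chains: An Applications-Oriented Approach}. Springer, New York.

\bibitem{BGGG} Bakewell-Smith, G., Girotti, F., Gu\c{t}\u{a}, M. and Garrahan, J. P. (2023). General upper bounds on fluctuations of trajectory observables. \emph{Phys. Rev. Lett.} \textbf{131}, 197101. arXiv:2210.04983.

\bibitem{DZ} Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd edn. Springer, New York.

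\bibitem{DGNR} Di Crescenzo, A., Giorno, V., Nobile, A. G. and Ricciardi, L. M. (2008). A note on birth-death processes with catastrophes. \emph{Statist. Probab. Lett.} \textbf{78}, 2248--2257. See also arXiv:math/0307206.

\bibitem{EF} Economou, A. and Fakinos, D. (2003). A continuous-time Markov chain under the influence of a regulating point process and applications in stochastic models with catastrophes. \emph{European J. Oper. Res.} \textbf{149}, 625--640.

\bibitem{Gar} Garrahan, J. P. (2017). Simple bounds on fluctuations and uncertainty relations for first-passage times of counting observables. \emph{Phys. Rev. E} \textbf{95}, 032134.

\bibitem{KP} Kataria, K. K. and Pote, R. B. (2026). On time-changed birth-death processes with catastrophes. arXiv:2602.07500.

\bibitem{Li} Li, J. (2024). Birth-death processes with two-type catastrophes. arXiv:2404.04984.

\bibitem{Mac} Macieszczak, K. (2024). Ultimate kinetic uncertainty relation and optimal performance of stochastic clocks. arXiv:2407.09839.

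\bibitem{MST} Meylahn, J. M., Sabhapandit, S. and Touchette, H. (2015). Large deviations for Markov processes with resetting. \emph{Phys. Rev. E} \textbf{92}, 062148.

\bibitem{Pakes} Pakes, A. G. (1997). Killing and resurrection of Markov processes. \emph{Stochastic Models} \textbf{13}, 255--269.

\bibitem{PRR} Pal, A., Reuveni, S. and Rahav, S. (2021). Thermodynamic uncertainty relation for systems with unidirectional transitions. \emph{Phys. Rev. Research} \textbf{3}, 013273. arXiv:2008.06953.

\bibitem{PBS} Pietzonka, P., Barato, A. C. and Seifert, U. (2016). Universal bounds on current fluctuations. \emph{Phys. Rev. E} \textbf{93}, 052145.

\bibitem{Zam} Zamparo, M. (2022). Statistical fluctuations under resetting: rigorous results. arXiv:2207.07521.

\end{thebibliography}

\end{document}
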